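\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{theorem}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{result}{\ }[section]
\theoremstyle{changebreak}
\newtheorem{thm}[result]{Theorem}
\newtheorem{lem}[result]{Lemma}
\newtheorem{cor}[result]{Corollary}
\newtheorem{prop}[result]{Proposition}

\newenvironment{proof}
 {{\sl Proof.}\hspace*{1 ex}}%
 {{\nopagebreak\hspace*{\fill}$\Box$\par\vspace{12pt}}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{center}
{\LARGE The generic Discretizable Molecular Distance Geometry Problem is polynomial on molecules without large holes\par}
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
The Discretizable Molecular Distance Geometry Problem asks for the shape of a chain of $n$ atoms, given some of their distances. It is {\bf NP}-hard, yet it appears to be easy on proteins. We show that two geometric features of a folded molecule make it tractable in any fixed dimension. The first is polynomial growth of the distance graph, which holds when atoms do not overlap and measured distances are short. The second is the absence of large holes: cycles of bounded length span the cycle space. Under these assumptions, every instance induced by generic positions is solved with $O(n)$ real operations. If only a random constant fraction of the pruning distances is observed, however small, the time is polynomial with high probability. For randomly perturbed positions, we obtain corresponding bounds on the expected bit complexity of finding the discrete choices that specify a solution. Under the same two assumptions, the problem in $\R^3$ is strongly {\bf NP}-hard for non-generic weights, and the Branch-and-Prune tree of a generic instance can have exponential width in every vertex order.
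\end{abstract}

\section{Introduction}
\label{s:intro}
This paper concerns the following problem \cite{dmdgp}, where the dimension $K\ge2$ is fixed.
\begin{quote}
{\sc Discretizable Molecular Distance Geometry Problem} (DMDGP${}_K$). The input is a simple graph $G=(V,E)$ on $V=\{1,\ldots,n\}$, $n\ge K+2$, with weights $d:E\to\R_+$ such that:
\begin{enumerate}
\item $E$ contains the set $E_D$ of all pairs $\{u,w\}$ with $1\le|u-w|\le K$;
\item the weights on any $K$ consecutive vertices are the distances between $K$ affinely independent points.
\end{enumerate}
Find, if there is one, a {\it feasible embedding}: a map $x:V\to\R^K$ with $\|x_u-x_w\|=d_{uw}$ for all $\{u,w\}\in E$.
\end{quote}
The edges in $E_D$ are the {\it discretization edges}, the others are the {\it pruning edges}, and the path $1,2,\ldots,n$ is the {\it backbone}. For $K=3$ the vertices model atoms of a protein, and the pruning edges model short distances found by Nuclear Magnetic Resonance (NMR). An instance is {\it generic} if $d_{uw}=\|p_u-p_w\|$ for a map $p:V\to\R^K$ whose coordinates are algebraically independent over $\mathbb{Q}$. Generic instances are thus YES instances, and a $p$ drawn from any distribution with a density is generic with probability 1.

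The discretization edges leave at most two positions for each vertex once its predecessors are placed. The Branch-and-Prune (BP) algorithm \cite{bp} explores the resulting binary tree. It is fast on proteins although the problem is {\bf NP}-hard, and Liberti, Lavor, Masson and Mucherino \cite{source} asked what is special about protein instances. They proved that, with probability 1, the tree is narrow if pruning edges to earlier vertices occur often enough; see also \cite{easier,survey}. The exact generic width is now known for a larger class of orders \cite{counting}. The Symmetry-Based Build-Up (SBBU) algorithm \cite{sbbu} improves on BP by treating one pruning edge at a time, and the best order for these edges can be computed in polynomial time \cite{pf,ordering}. In all this work, a pruning edge is used only after the whole stretch of backbone between its ends has been embedded. The resulting polynomial cases depend on how the chain is threaded through the molecule.

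We give a criterion which depends instead on the shape of the molecule. Let $B(v,t)$ be the set of vertices at graph distance at most $t$ from $v$. Fix positive integers $A$ and $\alpha$. For an integer $L\ge3$, call $G$ {\it $L$-compact} if:
\begin{enumerate}
\item $|B(v,t)|\le At^\alpha$ for all $v\in V$ and $t\ge1$ ({\sc Growth});
\item every cycle of $G$ is a sum, modulo 2, of cycles with at most $L$ edges ({\sc Small Holes}).
\end{enumerate}
Constants in $O(\cdot)$ depend only on $K,A,\alpha$. {\sc Growth} holds whenever atoms are separated and edges are short. {\sc Small Holes} holds, for instance, for the graph of all short distances in a molecule without tunnels. Both allow the pruning edges to have arbitrarily small positive density, if $L$ is large enough. We prove the following.
\begin{itemize}
\item Every generic instance on an $L$-compact graph is solved with $2^{O((L\log L)^\alpha)}\,n$ real operations (Thm.~\ref{t:main}).
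\item Suppose that each pruning edge of an $L$-compact graph is observed independently with probability $\theta>0$. For fixed $L$ and $\theta$, with probability at least $1-n^{-2}$ every generic instance on the observed graph is solved with polynomially many real operations (Thm.~\ref{t:sample}).
\item If the positions are randomly perturbed, then in both cases the binary choices that specify a solution are found from approximate distances, with the same dependence on $n$ for the expected number of bit operations (Thm.~\ref{t:bits}).
\item For $K=3$ and suitable constants $A,\alpha,L$, the problem on $L$-compact graphs with arbitrary weights is strongly {\bf NP}-hard (Thm.~\ref{t:hard}). Moreover, there are generic instances on such graphs for which the search trees of BP and SBBU are exponential under every ordering (Prop.~\ref{p:bp}).
\end{itemize}

The positive results rest on a structural fact (Thm.~\ref{t:local}). In a generic instance on an $L$-compact graph, every binary choice constrained by a pruning edge is already determined by the distances within radius $O(L\log L)$ of it. The idea is to compare surface with volume. A ball cuts the backbone into strands, each with a bounded number of continuous degrees of freedom. In the absence of holes, contacts between strands must continue all the way to the boundary of the ball. By {\sc Growth}, they eventually outnumber the degrees of freedom.

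Assembling a molecule from globally rigid patches is a well-known strategy \cite{hendrickson,asap}. Our contribution is to prove that small patches exist under the assumptions above. Short cycle bases have been used for reconstruction on the line \cite{cgt}, where each cycle gives an equation of its own; for $K\ge2$ a cycle alone gives none. We rely on the theory of body-bar frameworks \cite{tay,cjw,tanigawa} and on a criterion of Jord\'an and Vill\'anyi \cite{jv}. Our parity arguments follow Tim\'ar's proof \cite{timar} of a theorem of Babson and Benjamini \cite{bb} on cutsets.

In Sect.~\ref{s:compact} we derive the two assumptions from geometry. Sect.~\ref{s:alg} presents the algorithm, and Sect.~\ref{s:compl} the negative results. In Sect.~\ref{s:wit} we prove the structural theorem and deduce the polynomial cases.

\section{Compact molecules}
\label{s:compact}
{\sc Growth} with $t=1$ shows that all degrees are less than $A$. The next result gives sufficient conditions for compactness. For NMR data, $r$ is the cutoff distance measured in units of the smallest interatomic distance.

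\begin{prop}
\label{p:geom}
Let $r\ge1$, and let $q:V\to\R^K$ satisfy $\|q_u-q_w\|\le r$ for all $\{u,w\}\in E$.
\begin{enumerate}
\item[(i)] If $\|q_u-q_w\|\ge1$ for all $u\ne w$, then {\sc Growth} holds with $\alpha=K$ and $A=\lceil(3r)^K\rceil$.
\item[(ii)] Suppose that $E$ consists of all pairs with $\|q_u-q_w\|\le r$, and that the union $M$ of the closed balls of radius $r/2$ around the points $q_v$ has no tunnels, i.e.~$H_1(M;\F_2)=0$. Then {\sc Small Holes} holds with $L=3$.
\item[(iii)] Suppose that each point of the convex hull of $q(V)$ is within distance $r$ of $q(V)$, and that any $u,w$ with $\|q_u-q_w\|\le3r$ are joined by a path with at most $c$ edges. Then {\sc Small Holes} holds with $L=4c$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) The open balls of radius $1/2$ around the points $q_u$, $u\in B(v,t)$, are disjoint and lie in a ball of radius $rt+1/2$. Hence $|B(v,t)|\le(2rt+1)^K\le(3rt)^K$.

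(ii) The nerve of the balls has $G$ as its 1-skeleton, and is homotopy equivalent to $M$ by the nerve theorem. So every cycle is a sum of triangles.

(iii) Let $u_1,\ldots,u_l$ be a cycle. Put $z_{ij}=(1-j/h)q_{u_i}+(j/h)q_{u_1}$ for $0\le j\le h$, with $i$ taken modulo $l$. For large $h$, neighbouring points of this cylindrical grid are within distance $r$. Choose vertices $u_{ij}$ with $\|q_{u_{ij}}-z_{ij}\|\le r$, taking $u_{i0}=u_i$ and $u_{ih}=u_1$. For each grid edge, fix a shortest path between the two chosen vertices; it has at most $c$ edges. Each grid square gives a closed walk of length at most $4c$, which is a sum of cycles of length at most $4c$. The sum over all squares is the given cycle.
\end{proof}

\section{The LR algorithm}
\label{s:alg}
We write $[a,b]$ for the {\it interval} $\{u\in V\mid a\le u\le b\}$. For $v\ge K+2$ let
\[
 v^-=v-K-1,\qquad U_v=[v-K,v-1],\qquad I_v=[v^-,v].
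\]
For an embedding $x$, let $\phi_v(x)$ be the product, over $u\in\{v^-,v\}$, of the determinants
\[
 \det(x_{v-K+1}-x_{v-K},\ldots,x_{v-1}-x_{v-K},\,x_u-x_{v-K}).
\]
This polynomial has degree $2K$ and is invariant under isometries. Its sign $s_v(x)$ tells whether $x_{v^-}$ and $x_v$ lie on the same side of the hyperplane through $x(U_v)$. We call $v$ {\it covered} if some edge $\{u,w\}$ has $u\le v^-$ and $w\ge v$. One pass over $V$ and $E$ finds the covered vertices.

By a {\it real operation} we mean an arithmetic operation, comparison or square root. Operations on vertex labels have unit cost throughout. The next lemma is standard \cite{source,number}.

\begin{lem}
\label{l:signs}
Consider the instance induced by a generic $p$, and signs $s_{K+2},\ldots,s_n\in\{-1,1\}$. Up to congruence, exactly one embedding has these signs and satisfies the discretization edges. It can be computed with $O(n)$ real operations, and it is feasible if $s_v=s_v(p)$ for every covered $v$.
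\end{lem}
\begin{proof}
Any $K+1$ consecutive vertices form a nondegenerate simplex of known shape. Once the first simplex is placed, each later $v$ has two positions and $s_v$ selects one. If $v$ is not covered, reflect the vertices $v,\ldots,n$ in the hyperplane of $U_v$. This acts isometrically on $[1,v-1]$ and on $[v-K,n]$. It therefore preserves all edge lengths, changes $s_v$, and changes no other sign. Starting from $p$, such reflections produce any prescribed signs at the uncovered vertices.
\end{proof}

It remains to find $s_v(p)$ for each covered $v$. For $W\supseteq I_v$ and $\varepsilon\in\{-1,1\}$, let $E(W)$ be the edge set of the induced subgraph $G[W]$, and consider the following system in the unknown $y:W\to\R^K$:
\begin{equation}
 \sum_{\{u,w\}\in E(W)}\big(\|y_u-y_w\|^2-\delta_{uw}\big)^2\le|E(W)|\,\eta^2,
 \qquad \varepsilon\,\phi_v(y)\ge0.
 \label{e:test}
\end{equation}
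In the {\it exact} version, $\delta_{uw}=d_{uw}^2$ and $\eta=0$. At {\it precision} $b$, we take $\eta=2^{-b}$ and let $\delta_{uw}$ be any integer multiple of $\eta$ with $|\delta_{uw}-d_{uw}^2|\le\eta$. The Local Refutation (LR) algorithm, Alg.~\ref{a:lr}, looks for a small set on which one sign is impossible. Its finite precision version uses $b=2^j$ in round $j$.

\begin{algorithm}[!ht]
\begin{algorithmic}[1]
\REQUIRE A covered vertex $v$.
\FOR{$j=1,2,\ldots$}
\FORALL{$W\supseteq I_v$ with $|W|\le j$ and $G[W]$ connected, and $\varepsilon\in\{-1,1\}$}
\STATE {\bf if} \eqref{e:test} has no solution {\bf then return} $-\varepsilon$
\ENDFOR
\ENDFOR
\end{algorithmic}
\caption{{\sc LR}($v$)}
\label{a:lr}
\end{algorithm}

Since $y=p|_W$ solves \eqref{e:test} for $\varepsilon=s_v(p)$, any answer returned by LR is correct. We use the following special cases of theorems of Renegar \cite[Part I, Thms.~1.1 and 1.2]{renegar}. They concern two polynomial inequalities of bounded degree in $O(m)$ existentially quantified variables.
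\begin{itemize}
\item[(Q1)] Feasibility can be decided with $2^{O(m)}$ real operations. For integer coefficients of bit length $b$, it can be decided with $2^{O(m)}b^{O(1)}$ bit operations.
\item[(Q2)] Suppose that there are also $O(m)$ free variables, and that the coefficients are integers of bit length $O(m)$. Then the formula is equivalent to a Boolean combination of sign conditions on $2^{O(m^2)}$ integer polynomials in the free variables, whose degrees and coefficient bit lengths are $2^{O(m)}$.
\end{itemize}

A graph is {\it globally rigid} if its edge lengths determine each generic embedding in $\R^K$ up to congruence, among all embeddings in $\R^K$. A {\it witness} for $v$ is a set $W\supseteq I_v$ such that $G[W]$ is globally rigid. In particular, $G[W]$ is connected.

\begin{lem}
\label{l:exact}
Suppose that the degrees of $G$ are less than $A$ and that $v$ has a witness of size $m$. On every generic instance, the exact version of {\sc LR}$(v)$ stops after $2^{O(m)}$ real operations.
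\end{lem}
\begin{proof}
On the witness, any solution of the first inequality in \eqref{e:test} is congruent to the restriction of $p$. Hence the wrong sign is refuted by round $m$. A connected set of size at most $j$ containing $v$ is traced by a closed walk from $v$ with fewer than $2j$ steps. So round $j$ examines $2^{O(j)}$ sets, and (Q1) applies to each.
\end{proof}

For finite precision we use a smoothed model in the sense of \cite{st}. Let $c:V\to\R^K$ be arbitrary, with the unit of length chosen so that $\|c_u-c_w\|\le1$ on edges, and let $0<\rho\le1$. A {\it $\rho$-perturbed} instance is induced by the positions $p$ obtained by adding to each coordinate of $c$ an independent uniform number between $-\rho$ and $\rho$. The graph is fixed before the perturbation. Logarithms are to base 2.

\begin{lem}
\label{l:bits}
Suppose that the degrees of $G$ are less than $A$ and that $v$ has a witness $W$ of size $m$. For a $\rho$-perturbed instance and $t\ge1$, with probability at least $1-2^{-t}$ the wrong sign is refuted on $W$ at every precision
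\[
 b\ge 2^{O(m)}\big(t+\log(2/\rho)\big).
\]
The finite precision version of {\sc LR}$(v)$ performs $2^{O(m)}\log^{O(1)}(2/\rho)$ bit operations in expectation.
\end{lem}
\begin{proof}
For $x:W\to\R^K$ define
\[
 \Gamma(x)=\min_{y:\ \phi_v(x)\phi_v(y)\le0}\ \sum_{\{u,w\}\in E(W)}\big(\|y_u-y_w\|^2-\|x_u-x_w\|^2\big)^2 .
\]
The minimum exists: $y=0$ is admissible, and since $G[W]$ is connected the sublevel sets are compact once we fix $y_v=0$. Write $p$ for $p|_W$. Global rigidity gives $\Gamma(p)>0$ with probability 1. If the wrong sign survives at precision $b$, the triangle inequality gives $\Gamma(p)\le4m^24^{-b}$. So we need a lower bound on $\Gamma(p)$. Translate so that $c_v=0$; all coordinates of $p$ then have absolute value at most $m$.

First, for every nonzero integer polynomial $Q$ and $0<\tau\le1$,
\begin{equation}
 \Pr\big(|Q(p)|<\tau^{\deg Q}\big)\le\tau\deg Q/\rho. \label{e:anti}
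\end{equation}
This is clear for constants, and we use induction on the number of variables. Let $Q$ have degree $i$ in the last variable. Its leading coefficient has absolute value at least $\tau^{\deg Q-i}$, except with probability at most $\tau(\deg Q-i)/\rho$. Given the other variables, the last one is within $\tau$ of one of the $i$ complex roots with probability at most $\tau i/\rho$. This proves \eqref{e:anti}.

The condition $\Gamma(x)\le\gamma$ is an existential formula in $y$ with free variables $x,\gamma$. Apply (Q2). For a large enough $N=2^{O(m)}$ we obtain at most $2^N$ polynomials, with degrees and bit lengths at most $N$. The truth value of the formula is not locally constant at $(p,\Gamma(p))$. Hence some nonzero polynomial of the list vanishes there. Write each nonzero polynomial of the list as $\gamma^a(Q_0(x)+\gamma Q_1(x,\gamma))$ with $Q_0\ne0$. For $0\le\gamma\le1$,
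\[
 |Q_1(p,\gamma)|\le(N+1)^{Km+1}2^Nm^N\le2^{N^2}.
\]
Thus $0<\Gamma(p)<\tau^N2^{-N^2}$ implies $|Q_0(p)|<\tau^N$ for some polynomial of the list. By \eqref{e:anti}, this has probability at most $2^NN\tau/\rho$. Taking $\tau=\rho\,2^{-t-2N}$, we find that
\[
 \log(1/\Gamma(p))\le3N^2\big(t+\log(2/\rho)\big)
\]
with probability at least $1-2^{-t}$. The first claim follows.

By (Q1), round $j$ costs $2^{O(j)}$ bit operations. The algorithm has stopped once $j\ge m$ and $2^j$ exceeds the required precision. Its cost is therefore at most $2^{O(m)}(t+\log(2/\rho))^{O(1)}$ with probability at least $1-2^{-t}$. Summing over $t$ bounds the expectation.
\end{proof}

\section{Complexity}
\label{s:compl}
We first show that compactness does not help in the worst case. As in Saxe's reductions \cite{saxe}, the hardness comes from choosing signs along a single coordinate axis. The other two coordinates are used to lay the instance out as a sheet without large holes.

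\begin{thm}
\label{t:hard}
There are constants $A,L$ such that, with $\alpha=3$, deciding feasibility for the DMDGP${}_3$ is {\bf NP}-hard on $L$-compact graphs, even if all squared weights are positive integers bounded by a constant.
\end{thm}
\begin{proof}
We reduce from 3-colourability of a graph $H$ on $\{1,\ldots,N\}$. Take an $N\times N$ grid of cells $(a,b)$, each with seven {\it stations} $0,\ldots,6$. Order the cells so that consecutive cells are grid neighbours, and list the stations cell by cell. We {\it link} the following pairs of stations and give each link a {\it gap}.
\begin{itemize}
\item In each cell, the pairs $01$, $12$, $56$, $60$ have gap 1. Station 6 is also linked to station 0 of the next cell, if any, with gap 1.
\item In cell $(a,b)$, the pairs $23$, $34$, $45$ have gaps $(0,0,0)$ if $a=b$, gaps $(3,1,0)$ if $\{a,b\}$ is an edge of $H$, and gaps $(2,1,1)$ otherwise.
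\item Links of gap 0 join the stations 0 of neighbouring cells, the stations 2 of $(a,b)$ and $(a,b+1)$, and the stations 5 of $(a,b)$ and $(a+1,b)$.
\end{itemize}
A {\it height function} assigns a real number to each station, with 0 for the first station, so that the heights of linked stations differ in absolute value by the gap.

In a height function, all stations 0 have height 0, so stations 2 and 5 have heights in $\{-2,0,2\}$. In cell $(a,b)$ the height of station 2 depends only on $a$, and that of station 5 only on $b$. By the diagonal cells, these heights are $f(a)$ and $f(b)$ for a single function $f$. The gaps $(3,1,0)$ allow exactly the differences $\pm2,\pm4$, and the gaps $(2,1,1)$ allow exactly $0,\pm2,\pm4$. Hence a height function exists if and only if $H$ has a proper colouring $f$ with colours $-2,0,2$.

Replace station $j$ of cell $(a,b)$ by three consecutive vertices, with planar positions $q_u$ equal to $o$, $o+(1,0)$, $o+(0,1)$, where $o=(14a+2j,2b)$. Join two vertices $u,w$ if their stations are equal or linked, and set $d_{uw}^2=\|q_u-q_w\|^2+g^2$. Here $g$ is the gap, and $g=0$ within a station. Consecutive stations are linked, so $E_D\subseteq E$. The points $o$ have even coordinates, so no three consecutive points $q_u$ are collinear. The weights on three consecutive vertices are realized by a lift of these points to $\R^3$. We thus have a DMDGP${}_3$ instance.

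A height function $h$ gives the feasible embedding $x_u=(q_u,h_u)$, where $h_u$ is the height of the station of $u$. Conversely, take a feasible embedding and move its first station to the points $(q_u,0)$. Two linked stations form a clique. An isometry that fixes three non-collinear points is the identity or the reflection in their plane. So if one station lies at the points $(q_u,h)$, a station linked to it lies at the points $(q_u,h+g)$ or at the points $(q_u,h-g)$. By induction along the backbone, all stations have this form, and their heights are a height function.

Finally, edges only join equal or neighbouring cells, and all neighbouring cells are joined. The map $u\mapsto(q_u,0)$ therefore satisfies parts (i) and (iii) of Prop.~\ref{p:geom}, with $r=30$ and an absolute constant $c$. The squared weights are bounded positive integers.
\end{proof}

Next, compactness and genericity together do not make BP polynomial, even if the vertices may be reordered. For $K=3$, an order is {\it admissible} if its first three vertices form a triangle and each later vertex has at least three adjacent predecessors. These are the orders on which BP can be run. Our example is a sheet of three strands in which no contact across a turn is observed near that turn.

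\begin{prop}
\label{p:bp}
Let $K=\alpha=3$. There are constants $A,L$ and, for each $n=3m\ge21$, an $L$-compact graph on $n$ vertices with the following properties for every generic instance. In every admissible order, the BP tree has width at least $2^{m-6}$. Whichever pruning edge SBBU treats first, its search ranges over at least $2^{m-3}$ sign vectors.
\end{prop}
\begin{proof}
For $1\le i\le m$ put $a_i=i$, $b_i=2m+1-i$, $c_i=2m+i$. The pruning edges are $\{a_i,c_i\}$ for odd $i$, $\{a_i,b_i\}$ for even $i\le m/2$, and $\{b_i,c_i\}$ for even $i>m/2$. Place $a_i,b_i,c_i$ at $(i,0,0)$, $(i,1,0)$, $(i,0,1)$. Parts (i) and (iii) of Prop.~\ref{p:geom} apply with $r=4$ and an absolute constant $c$. The pruning edges form a matching, and the ends of each differ by at least $m$. Each therefore covers at least $m-3$ vertices, which is the claim about SBBU.

Take an admissible order. No triangle contains a pruning edge, so the first three vertices lie in an interval of size 4. We show by induction that the first $j$ vertices form an interval, for $4\le j\le m-3$. The $j$-th vertex meets at most one pruning edge, so it has a discretization edge to an earlier vertex. Hence the first $j$ vertices lie in an interval of size at most $m$ and span no pruning edge. By admissibility they span at least $3j-6$ edges. When they are listed in increasing order, each vertex from the fourth on must therefore have three smaller neighbours among them. So they form an interval.

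The first $m-3$ vertices thus induce an instance without pruning edges. By Lemma~\ref{l:signs} it has $2^{m-7}$ congruence classes of feasible embeddings. Each class gives two nodes at level $m-3$ of the BP tree.
\end{proof}

\section{Witnesses with bounded size}
\label{s:wit}
Throughout this section $G$ contains $E_D$ and satisfies {\sc Growth}. Put
\[
 \kappa=\binom{K+1}{2}+1,\qquad k_0=4A\kappa.
\]
A graph is {\it rigid} if its generic embeddings admit no continuous length-preserving deformations other than congruences. We need two known results.
\begin{itemize}
\item[(R1)] Let $H$ be a graph and $F$ a set of pairs of its vertices. Suppose that for each $\{u,w\}\in F$ there are a set $Y\ni u,w$ with $H[Y]$ rigid, and a path in $H$ from $u$ to $w$ with no inner vertex in $Y$. If $H+F$ is globally rigid, then so is $H$ \cite[Cor.~4.2 and Lemma 3.2(a)]{jv}.
\item[(R2)] Join disjoint complete graphs by a matching. If the multigraph obtained by contracting each complete graph has $\kappa$ edge-disjoint spanning trees, then the graph is globally rigid \cite{tay,cjw}; see \cite[Thms.~1.1, 3.1, 3.2]{tanigawa}.
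\end{itemize}
When (R2) is applied to two or more complete graphs, each contains at least $\kappa\ge K+1$ ends of the matching. The number of its other vertices is therefore immaterial.

\subsection{Solid sets}
For $W\subseteq V$, let $\widehat G(W)$ be the graph $G[W]$ with an additional edge $\{v^-,v\}$ for each $v$ such that $I_v\subseteq W$. The additional edges amount to knowing the signs inside $W$. We call $W$ {\it solid} if $|W|\ge K+1$ and $\widehat G(W)$ is globally rigid.

A point is determined by its distances to $K+1$ affinely independent points. It follows that every interval with at least $K+1$ vertices is solid. It also follows that the union of two solid sets with at least $K+1$ common vertices is solid. If $W$ is solid, then $G[W]$ is connected, because each additional edge can be replaced by a path in $I_v$.

A {\it bypass} of $v$ is a path from $v^-$ to $v$ that avoids $U_v$. Every covered vertex has a bypass, made of a covering edge and two pieces of backbone. The next lemma shows that, inside a solid set, the assumed knowledge of the signs can be dispensed with. For $W=V$ it gives the known fact that the signs of covered vertices are generically determined \cite{number}; see also \cite{gj}.

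\begin{lem}
\label{l:solid}
If $W\supseteq I_v$ is solid and $G[W]$ contains a bypass of $v$, then $W$ contains a witness for $v$.
\end{lem}
\begin{proof}
We use induction on $|W|$. Suppose first that every $w$ with $I_w\subseteq W$ has a bypass in $G[W]$. Each $G[I_w]$ is rigid, as it contains two $(K+1)$-cliques sharing $K$ vertices. By (R1), $G[W]$ is globally rigid, so $W$ is a witness.

Otherwise some $w\ne v$ with $I_w\subseteq W$ has no bypass in $G[W]$. Let $C$ be the component of $w$ in $G[W]-U_w$. Put $W_1=C\cup U_w$ and $W_2=W\smallsetminus C$. These are proper subsets of $W$ which meet in $U_w$, with $w\in W_1$ and $w^-\in W_2$. If $u\ne w$ and $I_u\subseteq W$, then $I_u\smallsetminus U_w$ is an interval and hence connected. So $I_u$ lies in $W_1$ or in $W_2$. Consequently $\widehat G(W)$ is the union of $\widehat G(W_1)$, $\widehat G(W_2)$ and the single edge $\{w^-,w\}$.

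We claim that $W_1$ is solid. Let $p$ be generic on $W$, and let $y$ embed $\widehat G(W_1)$ with the same edge lengths as $p$. After an isometry, $y=p$ on the clique $U_w\cup\{w\}$. Extend $y$ by $p$ on $W_2$. All edges of $\widehat G(W)$, including $\{w^-,w\}$, then have the same lengths as in $p$. So $y$ is congruent to $p$, proving the claim. The same argument with $w^-$ in place of $w$ shows that $W_2$ is solid.

Choose $i$ with $I_v\subseteq W_i$. A path that leaves $W_i$ and returns to it does both through the clique $U_w$, and so it can be shortened. Hence a shortest bypass of $v$ in $G[W]$ stays in $W_i$. Apply the induction hypothesis to $W_i$.
\end{proof}

For a family $\mathcal S$ of disjoint vertex sets, let $G/\mathcal S$ be the multigraph with one node for each set, and one edge for each edge of $G$ joining two different sets. A multigraph with one node counts as $k$-edge-connected for every $k$.

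\begin{lem}
\label{l:merge}
If $\mathcal S$ is a family of disjoint solid sets and $G/\mathcal S$ is $k_0$-edge-connected, then the union of $\mathcal S$ is solid.
\end{lem}
\begin{proof}
Divide $\mathcal S$ into as few groups as possible, each with a solid union. Suppose that there are $h\ge2$ groups. At least $k_0h/2=2A\kappa h$ edges join different groups. As degrees are less than $A$, a greedy choice finds among them a matching $M$ with at least $\kappa h$ edges.

Take an inclusion-minimal collection of $h'\ge2$ groups that spans at least $\kappa(h'-1)$ edges of $M$. A proper subcollection of $i\ge1$ groups spans at most $\kappa(i-1)$ such edges. Hence any partition of the collection into $t\ge2$ classes is crossed by at least
\[
 \kappa(h'-1)-\kappa(h'-t)=\kappa(t-1)
\]
edges of $M$. By the theorem of Tutte and Nash-Williams \cite{tutte,nw}, the multigraph formed by $M$ on the collection has $\kappa$ edge-disjoint spanning trees. In (R2), each complete graph can be replaced by a globally rigid graph on the same vertices, here by $\widehat G(Y)$ for the union $Y$ of a group. So the $h'$ groups have a solid union, contradicting the minimality of $h$.
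\end{proof}

\subsection{The strands in a ball}
Call a cycle {\it short} if it has at most $L$ edges. Let $\beta$ be the codimension, in the cycle space of $G$ over $\F_2$, of the span of the short cycles. Thus $\beta$ counts the large holes, and {\sc Small Holes} says that $\beta=0$.

An {\it obstruction} is a nonempty set of edges which contains no backbone edge and meets every short cycle in an even number of edges. The backbone is a spanning tree. So each linear functional on the cycle space is the parity of the intersection with a unique set of non-backbone edges. The obstructions and the empty set therefore form a vector space of dimension $\beta$. In particular, an $L$-compact graph has no obstruction.

For an integer $k\ge1$, let $j$ be the least positive integer with $2^j>A(L+4kLj)^\alpha$, and put
\[
 R(k)=L+4kLj+1=O(kL\log(kL)).
\]

\begin{lem}
\label{l:strands}
Let $z\in V$ and $R=R(k)$, and suppose that $G[B(z,R)]$ contains no obstruction. Then there is a family $\mathcal S_z$ of disjoint intervals, each with at least $K+1$ vertices, such that $G/\mathcal S_z$ is $k$-edge-connected and the union $W_z$ of $\mathcal S_z$ satisfies
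\begin{equation}
 B(z,L)\subseteq W_z\subseteq B(z,R). \label{e:sandwich}
\end{equation}
\end{lem}
\begin{proof}
A {\it strand} is a maximal interval contained in $B(z,R)$ that meets $B(z,R-1)$. The strand of a vertex $u\in B(z,R-1)$ contains $[u-K,u+K]$, so it has at least $K+1$ vertices. Divide the strands into as few families $\mathcal S$ as possible, each with $G/\mathcal S$ being $k$-edge-connected. Call the unions of these families {\it parts}.

Two or more parts never span a $k$-edge-connected multigraph, since their families could then be merged. Splitting repeatedly along cuts with fewer than $k$ edges, we see that
\begin{equation}
 \mbox{any $h\ge1$ parts are joined to one another by at most $k(h-1)$ edges.} \label{e:sparse}
\end{equation}

The {\it level} of an edge is the larger of the distances from $z$ to its ends. An edge {\it leaves} a part $P$ if exactly one of its ends is in $P$. We claim that if $s+L\le R-1$ and some edge of level at most $s$ leaves $P$, then so does an edge of level greater than $s$ and at most $s+L$.

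Suppose not, and let $F\ne\emptyset$ be the set of edges of level at most $s$ that leave $P$. A backbone edge of level at most $s$ has both ends in one strand, so it is not in $F$. A short cycle that meets $F$ lies in $B(z,s+L)$. An even number of its edges leave $P$, and by assumption all of these belong to $F$. So $F$ is an obstruction. This proves the claim.

Let $\nu(t)$ be the number of parts that meet $B(z,t)$. Suppose that $\nu(t)\ge2$ and $t+4kL\le R-1$. Since $G[B(z,t)]$ is connected, each of these parts is left by an edge of level at most $t$. Apply the claim with $s=t,t+L,\ldots,t+(4k-1)L$. Each of these parts is then left by at least $4k$ edges inside $B(z,t+4kL)$. This ball is covered by parts, so at least $2k\nu(t)$ of its edges join different parts. By \eqref{e:sparse},
\[
 \nu(t+4kL)\ge2\nu(t).
\]
If $\nu(L)\ge2$, then $j$ such steps give $\nu(R-1)\ge2^j>A(R-1)^\alpha$, contrary to {\sc Growth}. So one part contains $B(z,L)$, and we take its family as $\mathcal S_z$.
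\end{proof}

\subsection{The size of a witness}
We now combine the sets $W_z$. The next lemma allows a region $S$ in which no solid sets are provided, as will be needed when edges are missing.

\begin{lem}
\label{l:patch}
Let $G$ be $L$-compact, let $G'$ be a spanning subgraph of $G$ containing $E_D$, and let $R\ge L$ be an integer. Balls and distances refer to $G$. Let $v$ be covered in $G'$, and let $S\supseteq B(v,R+1)$ be connected in $G$. Let $\partial S$ be the set of vertices at distance 1 from $S$. Suppose that each $z\in\partial S$ has a set $W_z$ which is solid in $G'$ and satisfies \eqref{e:sandwich}. Then $v$ has a witness in $G'$ whose vertices are all within distance $R+1$ of $S$.
\end{lem}
\begin{proof}
For a component $C$ of $G-S$, put $Z_C=C\cap\partial S$ and $W_C=\bigcup_{z\in Z_C}W_z$. Let $W$ be the union of $S$ and all the sets $W_C$. We check the hypotheses of Lemma~\ref{l:solid} for $W$ in $G'$.

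{\it Each $W_C$ is solid.} Suppose that $Z_C$ splits into nonempty sets $Z_1,Z_2$ at distance more than $L/2$. Let $F_i$ be the set of edges of $G$ between $Z_i$ and $S$. Every cycle meets the cut $F_1\cup F_2$ evenly, and no short cycle meets both $F_1$ and $F_2$. So every short cycle meets $F_1$ evenly, and by {\sc Small Holes} every cycle does. But an edge of $F_1$ and an edge of $F_2$, joined by a path in $C$ and a path in $S$, form a cycle meeting $F_1$ once. This is a contradiction. Hence $Z_C$ is connected by steps of length at most $L/2$. For such a step $z,z'$ we have $W_z\cap W_{z'}\supseteq B(z,1)$, which has at least $K+1$ vertices. So $W_C$ is solid.

{\it The set $W$ is solid.} This is clear if $S=V$. Otherwise the backbone splits into maximal intervals lying alternately in $S$ and outside $S$. To an interval outside $S$ we attach $W_C$, where $C$ is the component containing it. To an interval $[a,b]$ in $S$ we attach its union with the intervals $[z-K,z+K]\subseteq W_z$, for $z\in\{a-1,b+1\}\cap V$. This union is an interval with at least $K+1$ vertices. All attached sets are thus solid. Two consecutive ones share a set $[z-K,z+K]$, which has at least $K+1$ vertices. Their union is $W$, so $W$ is solid.

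{\it The graph $G'[W]$ contains a bypass of $v$.} We have $I_v\subseteq B(v,2)\subseteq S$. Take a bypass of $v$ in $G'$. Each maximal subpath outside $S$ begins and ends in a single set $Z_C$. Since $G'[W_C]$ is connected, we can replace this subpath by a path in $W_C$. The vertices of $Z_C$ are at distance at least $R+2$ from $v$, so $W_C$ avoids $U_v\subseteq B(v,1)$. The resulting walk contains a bypass in $G'[W]$.
\end{proof}

\begin{thm}
\label{t:local}
In an $L$-compact graph, every covered vertex $v$ has a witness contained in $B(v,2R(k_0)+2)$. This ball has radius $O(L\log L)$ and $O((L\log L)^\alpha)$ vertices.
\end{thm}
\begin{proof}
Let $R=R(k_0)$. By Lemmas \ref{l:strands} and \ref{l:merge}, every $z\in V$ has a solid set $W_z$ satisfying \eqref{e:sandwich}. Apply Lemma~\ref{l:patch} with $G'=G$ and $S=B(v,R+1)$.
\end{proof}

An experiment detects only some of the short distances. For $0<\theta\le1$, let $G_\theta$ be the random subgraph of $G$ that keeps $E_D$ and keeps each pruning edge independently with probability $\theta$. The deletions may open holes whose size grows with $n$, so Thm.~\ref{t:local} does not apply to $G_\theta$ with a fixed $L$. The next proof combines Karger's cut sampling argument \cite{karger} with a counting device of Beck \cite{beck}.

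\begin{thm}
\label{t:logwit}
Let $G$ be $L$-compact. With probability at least $1-n^{-2}$, every vertex covered in $G_\theta$ has a witness in $G_\theta$ of size at most $(L/\theta)^{O(1)}\log n$.
\end{thm}
\begin{proof}
Write $R=R(k)$ and $\Delta=A(4R+1)^\alpha$. Since $\Delta$ is polynomially bounded in $kL$, we can choose $k=O(\theta^{-1}\log(L/\theta))$ such that
\[
 \theta k\ge2k_0,\qquad \Delta^6e^{-\theta k/8}\le1/4.
\]
Then $\Delta=(L/\theta)^{O(1)}$. Fix the families $\mathcal S_z$ given by Lemma~\ref{l:strands} for $G$ and this $k$. Call $z$ {\it bad} if $G_\theta/\mathcal S_z$ is not $k_0$-edge-connected. If $z$ is not bad, then $W_z$ is solid in $G_\theta$ by Lemma~\ref{l:merge}.

For an integer $i\ge1$, a connected multigraph with $h$ nodes has at most $h^{2i}$ cuts of size at most $i$ times the minimum \cite{ks}. The multigraph $G/\mathcal S_z$ has at most $\Delta$ nodes and is $k$-edge-connected. So it has at most $\Delta^{4i}$ cuts of size at least $ik$ and less than $(i+1)k$. By the Chernoff bound, such a cut keeps fewer than $k_0$ edges with probability at most $e^{-\theta ik/8}$. Hence
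\[
 \Pr(z\mbox{ is bad})\le\sum_{i\ge1}\big(\Delta^4e^{-\theta k/8}\big)^i\le\frac1{2\Delta^2}.
\]
This event depends only on edges inside $B(z,R)$. The events are therefore independent for vertices at pairwise distances greater than $2R$.

For $v\in V$, let $S_v$ be the component of $v$ in the subgraph of $G$ induced by $B(v,R+1)$ and the bad vertices. Suppose that $|S_v|>l\Delta$ for an integer $l\ge1$. Choose a maximal set $T\subseteq S_v$ which contains $v$ and has pairwise distances greater than $2R$. The balls of radius $2R$ around $T$ cover $S_v$. So $|T|>l$, and $T$ is connected by steps of length at most $4R+1$. All vertices of $T$ other than $v$ lie outside $B(v,R+1)$ and are therefore bad.

Pass to a subset of $T$ with $l+1$ vertices which contains $v$ and is connected by such steps. It is traced by a closed walk of $2l$ steps from $v$, so there are at most $\Delta^{2l}$ possibilities for it. Thus
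\[
 \Pr(|S_v|>l\Delta)\le\Delta^{2l}(2\Delta^2)^{-l}=2^{-l}.
\]
Take $l=\lceil3\log n\rceil$. With probability at least $1-n^{-2}$, we have $|S_v|\le l\Delta$ for all $v$. No vertex of $\partial S_v$ is bad. So Lemma~\ref{l:patch} gives each $v$ covered in $G_\theta$ a witness of size at most $|S_v|\,A(R+1)^\alpha\le l\Delta^2$.
\end{proof}

\subsection{Polynomial DMDGP cases}
To solve an instance, we run LR on each covered vertex and apply Lemma~\ref{l:signs}. A witness for $v$ forces $s_v(x)=s_v(p)$ in every feasible embedding $x$. The signs found therefore describe all solutions: up to congruence, these correspond to the arbitrary choices of signs at the uncovered vertices.

\begin{thm}
\label{t:main}
For every generic DMDGP${}_K$ instance on an $L$-compact graph, a feasible embedding and the signs of all covered vertices can be computed with
\[
 2^{O((L\log L)^\alpha)}\,n
\]
real operations. The algorithm does not need to know $L$.
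\end{thm}
\begin{proof}
Combine Thm.~\ref{t:local} with Lemmas \ref{l:exact} and \ref{l:signs}.
\end{proof}

\begin{thm}
\label{t:sample}
Let $G$ be $L$-compact and $0<\theta\le1$. With probability at least $1-n^{-2}$, the same algorithm solves every generic instance on $G_\theta$ with $n^{(L/\theta)^{O(1)}}$ real operations. It is given only $G_\theta$ and its weights.
\end{thm}
\begin{proof}
Use Thm.~\ref{t:logwit} in place of Thm.~\ref{t:local}.
\end{proof}

In terms of the molecule itself, this reads as follows.

\begin{cor}
\label{c:molecule}
Fix $r\ge1$ and $0<\theta\le1$. Let $p_1,\ldots,p_n\in\R^3$ be generic, with pairwise distances at least 1 and with $\|p_u-p_w\|\le r$ for $|u-w|\le3$. Suppose that the union of the closed balls of radius $r/2$ around these points has no tunnels. Reveal the distances with $|u-w|\le3$, and reveal each other distance not exceeding $r$ independently with probability $\theta$. With probability at least $1-n^{-2}$, the resulting instance is solved with polynomially many real operations.
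\end{cor}
\begin{proof}
By parts (i) and (ii) of Prop.~\ref{p:geom}, the graph of all distances at most $r$ is 3-compact, with $\alpha=3$ and $A=\lceil(3r)^3\rceil$. Apply Thm.~\ref{t:sample}.
\end{proof}

These results do not depend on exact real arithmetic, provided that the positions are perturbed. The perturbation may even be exponentially small in $n$ without losing polynomiality.

\begin{thm}
\label{t:bits}
Let $G$ be $L$-compact, and consider $\rho$-perturbed instances. There is $C_L=2^{O((L\log L)^\alpha)}$ such that the following hold.
\begin{enumerate}
\item[(i)] On $G$, the finite precision version of LR finds the signs of all covered vertices with $C_L\,n\log^{O(1)}(2/\rho)$ expected bit operations.
\item[(ii)] Let $0<\zeta\le1/2$, and suppose that the distances on $G$ are available only at one precision $b\ge C_L\log(2/(\rho\zeta))$. Then LR, run at this precision for $O((L\log L)^\alpha)$ rounds, never returns a wrong sign, and leaves a given covered vertex undecided with probability at most $\zeta$.
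\item[(iii)] With probability at least $1-n^{-2}$ over the choice of $G_\theta$, the finite precision version of LR finds the signs of all vertices covered in $G_\theta$ with $n^{(L/\theta)^{O(1)}}\log^{O(1)}(2/\rho)$ bit operations, in expectation over the perturbation.
\end{enumerate}
\end{thm}
\begin{proof}
Apply Lemma~\ref{l:bits} to the witnesses of Thms.~\ref{t:local} and \ref{t:logwit}. For (i) and (iii), sum over the covered vertices. For (ii), take $t=\log(1/\zeta)$.
\end{proof}

For fixed $L$ and $\rho$, part (ii) shows that a precision of order $\log n$ determines all covered signs with high probability. A precision independent of $n$ determines all but a small expected fraction of them.

\subsection{Molecules with some large holes}
Without {\sc Small Holes}, the running time can still be bounded in terms of the holes. Call a covered vertex $v$ {\it loose} if it has no bypass in $B(v,L)$. A typical example is a vertex in the middle of a long loop that touches nothing else.

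\begin{prop}
\label{p:holes}
Let $L\ge3$ be given. Suppose that $G$ satisfies {\sc Growth}, that its short cycles span a subspace of codimension $\beta$ in the cycle space, and that it has $\ell$ loose vertices. Then every generic instance on $G$ can be solved with
\[
 2^{\ell+O((\beta+1)(L\log L)^\alpha)}\,n
\]
real operations.
\end{prop}
\begin{proof}
Let $R=R(k_0)$, and call $z$ {\it exceptional} if $G[B(z,R)]$ contains an obstruction. Exceptional vertices at pairwise distances greater than $2R$ give disjoint, and hence linearly independent, obstructions. A maximal set of such vertices therefore has at most $\beta$ elements. So there are at most $\beta A(2R)^\alpha$ exceptional vertices.

Let $v$ be covered, but neither loose nor exceptional. By Lemmas \ref{l:strands} and \ref{l:merge}, some solid set $W_v$ lies between $B(v,L)$ and $B(v,R)$. It contains $I_v$ and a bypass of $v$, so by Lemma~\ref{l:solid} it contains a witness. Run LR on each covered vertex for $AR^\alpha$ rounds. At most $\ell+\beta A(2R)^\alpha$ covered signs remain undecided. Try all their values, building and checking each embedding with $O(n)$ operations by Lemma~\ref{l:signs}.
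\end{proof}

\section{Conclusion}
In fixed dimension, polynomial growth and the absence of large holes make generic DMDGP instances solvable in linear time, however the chain is folded. Polynomial time survives, with high probability, when only a random constant fraction of the pruning edges is kept. The reason is that each constrained sign is determined by a small neighbourhood in the graph, even when no short interval of the backbone determines it.

The constants in our bounds are very large, and we do not propose LR as a practical method. Our assumptions also do not subsume those of \cite{source}, which permit large holes and bound the cost of BP itself. We leave open whether the results hold when bond lengths and angles are fixed exactly and only the torsion angles are generic. We also leave open whether generic instances with a single long loop are hard.

\begin{thebibliography}{99}

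\bibitem{bb} E.~Babson and I.~Benjamini. Cut sets and normed cohomology with applications to percolation. {\it Proc.~Amer.~Math.~Soc.}, 127:589--597, 1999.

\bibitem{beck} J.~Beck. An algorithmic approach to the Lov\'asz local lemma I. {\it Random Structures and Algorithms}, 2:343--365, 1991.

\bibitem{cgt} R.~Connelly, S.~Gortler, and L.~Theran. Reconstruction in one dimension from unlabeled Euclidean lengths. arXiv:2007.06550.

\bibitem{cjw} R.~Connelly, T.~Jord\'an, and W.~Whiteley. Generic global rigidity of body-bar frameworks. {\it J.~Combin.~Theory Ser.~B}, 103:689--705, 2013.

\bibitem{asap} M.~Cucuringu, A.~Singer, and D.~Cowburn. Eigenvector synchronization, graph rigidity and the molecule problem. arXiv:1111.3304.

\bibitem{counting} W.~da Rocha, M.~Souza, L.~Liberti, and C.~Lavor. Counting realizations in the combinatorial discretizable distance geometry problem. arXiv:2607.27213, 2026.

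\bibitem{gj} D.~Garamv\"olgyi and T.~Jord\'an. Partial reflections and globally linked pairs in rigid graphs. arXiv:2305.03412.

\bibitem{sbbu} D.~Gon\c{c}alves, C.~Lavor, L.~Liberti, and M.~Souza. A new algorithm for the ${}^K$DMDGP subclass of distance geometry problems. arXiv:2009.05404.

\bibitem{hendrickson} B.~Hendrickson. The molecule problem: exploiting structure in global optimization. {\it SIAM J.~Optim.}, 5:835--857, 1995.

\bibitem{jv} T.~Jord\'an and S.~Vill\'anyi. Globally linked pairs of vertices in generic frameworks. {\it Combinatorica}, 44, 2024. Numbering as in arXiv:2307.04451.

\bibitem{karger} D.~Karger. Random sampling in cut, flow, and network design problems. {\it Math.~Oper.~Res.}, 24:383--413, 1999.

\bibitem{ks} D.~Karger and C.~Stein. A new approach to the minimum cut problem. {\it J.~ACM}, 43:601--640, 1996.

\bibitem{dmdgp} C.~Lavor, L.~Liberti, N.~Maculan, and A.~Mucherino. The discretizable molecular distance geometry problem. {\it Comput.~Optim.~Appl.}, 52:115--146, 2012.

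\bibitem{bp} L.~Liberti, C.~Lavor, and N.~Maculan. A branch-and-prune algorithm for the molecular distance geometry problem. {\it Int.~Trans.~Oper.~Res.}, 15:1--17, 2008.

\bibitem{survey} L.~Liberti, C.~Lavor, N.~Maculan, and A.~Mucherino. Euclidean distance geometry and applications. {\it SIAM Review}, 56:3--69, 2014.

\bibitem{source} L.~Liberti, C.~Lavor, B.~Masson, and A.~Mucherino. Polynomial cases of the discretizable molecular distance geometry problem. arXiv:1103.1264, 2011.

\bibitem{easier} L.~Liberti, C.~Lavor, and A.~Mucherino. The discretizable molecular distance geometry problem seems easier on proteins. In {\it Distance Geometry: Theory, Methods, and Applications}. Springer, 2013.

\bibitem{number} L.~Liberti, B.~Masson, J.~Lee, C.~Lavor, and A.~Mucherino. On the number of solutions of the discretizable molecular distance geometry problem. arXiv:1010.1834.

\bibitem{nw} C.~St.~J.~A.~Nash-Williams. Edge-disjoint spanning trees of finite graphs. {\it J.~London Math.~Soc.}, 36:445--450, 1961.

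\bibitem{pf} S.~Pawlowski and V.~Froese. Computational complexity of the interval ordering problem. arXiv:2604.24237, 2026.

\bibitem{renegar} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I--III. {\it J.~Symbolic Comput.}, 13:255--352, 1992.

\bibitem{saxe} J.~Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. In {\it Proc.~17th Allerton Conference}, pages 480--489, 1979.

\bibitem{ordering} M.~Souza, W.~da Rocha, and C.~Lavor. Optimal ordering of distance constraints in the discretizable molecular distance geometry problem. arXiv:2612.33423, 2026.

\bibitem{st} D.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. {\it J.~ACM}, 51:385--463, 2004.

\bibitem{tanigawa} S.~Tanigawa. Sufficient conditions for the global rigidity of graphs. {\it J.~Combin.~Theory Ser.~B}, 113:123--140, 2015. Numbering as in arXiv:1403.3742.

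\bibitem{tay} T.-S.~Tay. Rigidity of multi-graphs I: linking rigid bodies in $n$-space. {\it J.~Combin.~Theory Ser.~B}, 36:95--112, 1984.

\bibitem{timar} \'A.~Tim\'ar. Cutsets in infinite graphs. {\it Combin.~Probab.~Comput.}, 16:159--166, 2007.

\bibitem{tutte} W.~Tutte. On the problem of decomposing a graph into $n$ connected factors. {\it J.~London Math.~Soc.}, 36:221--230, 1961.

\end{thebibliography}

\end{document}
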